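# Substitution Is Nearly Free: The MNL-Bandit under Every Downward-Closed Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer repeatedly offers feasible subsets of $N$ products to customers who follow an unknown multinomial logit (MNL) model. Agrawal, Avadhanula, Goyal and Zeevi bound the regret over $T$ customers by $\tilde O(\sqrt{NT})$ for all downward-closed totally unimodular constraints. We ask how far this bound can be improved for a given constraint.

For every downward-closed family, we show that the minimax regret is $\sqrt T+I(T)$ up to a factor $O(\log^3T)$. Here $I(T)$ is the minimax regret on the same family when products do not substitute for one another at all. The leading coefficients of $\sqrt T$ agree up to absolute constants.

For the totally unimodular constraints given by a bipartite graph of excluded pairs, we deduce that the minimax regret is $\min\{T,\sqrt{\mu T}\}$ up to a factor $O(\sqrt{\log N})$, where $\mu$ is the size of a largest induced matching. Hence, unless NP = ZPP, the minimax regret of a totally unimodular constraint cannot be approximated within $N^{1/2-\varepsilon}$ in polynomial time. An example shows that the equivalence fails without downward closure.

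## 1. Introduction

### 1.1. Overview of the problem

In the MNL-Bandit problem, a seller learns customer preferences while choosing which products to display. Two features make this difficult. Products are substitutes, so the sales of one depend on what is offered with it. In addition, business rules restrict which products can be offered together.

Agrawal et al. (2019) treat all totally unimodular (TU) constraints that are preserved when products are removed. Their guarantee of $\tilde O(\sqrt{NT})$ is the same for every such constraint, while their lower bound concerns only cardinality constraints. This leaves open the best achievable regret under a particular constraint. It also leaves open how much of that regret is due to substitution.

**Related literature.** For assortments of size at most $K$, Agrawal et al. prove a lower bound of $\Omega(\sqrt{NT/K})$. Chen and Wang (2018) raise it to $\Omega(\sqrt{NT})$ for $K\le N/4$. Without constraints, Chen, Wang and Zhou (2018) obtain the rate $\Theta(\sqrt T)$, using the optimality of revenue-ordered assortments. Chen, Dai, Lyu and Zhou (2026) give nearly matching bounds for assigning products to display positions. Each of these results concerns one specific family.

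The main bound of Agrawal et al. assumes that no product is more attractive than the no-purchase option. They lose a factor $\sqrt B$ when attractions can be $B$ times larger. Saha and Gaillard (2024) replace $B$ by $\min\{B,N\}$ for long horizons. Feature-based analyses can move the dependence on attractions into a lower-order term (Zhang et al. 2026).

Assortment learning without substitution goes back to Caro and Gallien (2007). It is a problem of semi-bandit type, with a linear objective (see Kveton et al. 2014). When preferences change adversarially, substitution is known to be very costly: the regret has order $\sqrt{N^KT}$ for fixed $K$ (Chen, Han and Wang 2021). We know of no earlier comparison of the two stochastic problems on an arbitrary family.

### 1.2. Contributions

**Matching bounds for every family.** Let $M(T)$ be the minimax MNL regret on a downward-closed family, and let $I(T)$ be its counterpart under independent demand. We prove that
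$$c\big(\sqrt T+I(T)\big)\ \le\ M(T)\ \le\ C\big(\sqrt T+I(T)\log^3T\big)$$
with absolute constants $c$ and $C$. The logarithms disappear from the leading coefficient of $\sqrt T$. The lower bound holds under the assumptions of Agrawal et al., and the upper bound allows arbitrary attractions.

**Explicit rates.** For bipartite exclusion constraints, the number of products is replaced by the induced matching number. Two TU constraints with the same number of products and the same maximum assortment size can therefore have regrets $\tilde\Theta(\sqrt T)$ and $\tilde\Theta(\sqrt{NT})$. Locating a given TU constraint in this range is computationally hard.

**Necessity of downward closure.** We give a TU constraint that is not downward closed for which $I(T)=0$ and $M(T)=\Omega(\sqrt{NT})$ when $T\ge N$.

**Outline.** Section 2 defines the two problems. Sections 3 and 4 give the policy and its regret bound, and Section 5 gives the lower bound. Section 6 contains the explicit rates and the counterexample. Deferred proofs are in the appendices.

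## 2. Problem formulation

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. We take $N,T\ge2$. Except in Section 6.3, we make the following assumption.

**Assumption 2.1.** The feasible family $\mathcal S\subseteq2^{[N]}$ contains all singletons, and every subset of a feasible set is feasible.

**The MNL-Bandit.** Product $i$ has a known price $r_i\in[0,1]$ and an unknown attraction $v_i\ge0$. A customer offered $S$ buys $i\in S$, or buys nothing, with probabilities
$$p_i(S)=\frac{v_i}{1+v(S)},\qquad p_0(S)=\frac1{1+v(S)}.$$
Put $r_0=0$, $R(S)=\sum_{i\in S}r_ip_i(S)$ and $R^*=\max_{S\in\mathcal S}R(S)$.

A policy knows $\mathcal S$, $r$ and $T$, and it may randomize. At time $t$ it offers $S_t\in\mathcal S$ and observes the choice $i_t$. Its regret is $\mathbb E\sum_{t\le T}(R^*-R(S_t))$. Define
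$$M(T)=\sup_r\ \inf_{\text{policies}}\ \sup_{v\ge0}\ \text{regret}.$$
Let $M_1(T)\le M(T)$ be the same quantity with $v$ restricted to $[0,1]^N$, as in the main theorem of Agrawal et al.

**The independent-demand problem.** The unknown is now a vector in
$$\Lambda=\{\lambda\ge0:\ \lambda(S)\le1\text{ for all }S\in\mathcal S\}.$$
A customer offered $S$ buys $i\in S$ with probability $\lambda_i$, whatever else is offered. Otherwise she buys nothing. Each sale earns one unit.

With $\lambda^*=\max_{S\in\mathcal S}\lambda(S)$, the regret is $\mathbb E\sum_{t\le T}(\lambda^*-\lambda(S_t))$. Let $I(T)$ be its minimax value. It is nondecreasing in $T$, and it is attained by compactness of the set of policies.

**The covering number.** Let $W$ be the smallest number such that some distribution $\mathcal D$ on $\mathcal S$ includes every product with probability at least $1/W$. For a cardinality constraint, $W=N/K$.

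## 3. The proposed policy

The policy uses independent-demand policies as black boxes. For each $n$, let $\mathcal A_n$ have worst-case regret at most $F(n)$ over $n$ periods, where $F$ is nondecreasing and $F(n)=o(n)$. By Lemma 6.2 below, we may take $F=I$. Set
$$n_0=\min\{n\ge1:F(n)\le n/256\},\qquad b=n_0\log(2W).$$

### 3.1. Challenges and overview

Fix a revenue target $\theta\in(0,1)$, and define
$$u_i=v_i(r_i-\theta)^+,\qquad u^*=\max_{S\in\mathcal S}u(S),\qquad S^\theta=\{i\in S:r_i>\theta\}.$$
The set $S^\theta$ is feasible whenever $S$ is. The standard linearization of MNL revenue (see Rusmevichientong et al. 2010) gives
$$\theta-R(S^\theta)=p_0(S^\theta)\big(\theta-u(S)\big),\qquad\text{and}\qquad \theta\le R^*\ \Longrightarrow\ u^*\ge\theta. \tag{3.1}$$
So the target can be met by maximizing the linear function $u(S)$. There are three obstacles to giving this task to $\mathcal A_n$.

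First, a black box needs feedback with exactly the right distribution. Repeating an assortment until a no-purchase occurs, as Agrawal et al. do, gives unbiased estimates of the $u_i$. These estimates are dependent and unbounded. We convert them into exact independent-demand feedback.

Second, $u^*$ can be arbitrarily large, and then the black box has no guarantee. We screen for this case with a procedure that is likely to stay forever on an assortment with large $u(S)$.

Third, $R^*$ is unknown, so we must search over targets.

### 3.2. Details of the policy

For a fixed target we use three subroutines. Let $a_s=2^{1-1/\sqrt s}$, so that $1=a_1<a_2<\dots<2$.

- **Toss$(S,\beta)$**, for $0<\beta\le1$. Offer $S^\theta$ repeatedly. After a purchase of $i$, stop with probability $\beta(r_i-\theta)$ and return *heads* with label $i$. After a no-purchase, stop and return *tails*.
- **Hold$(S)$.** Call Toss$(S,1/2)$ until tails outnumber heads. This may never happen.
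- **Sample$(S,\kappa)$**, for $0<\kappa\le1/4$. Set $k=1$. For $s=1,2,\dots$, call Toss$(S,\kappa a_s)$, then decrease $k$ by one on heads and increase it by one on tails. If $k=0$, return the label of this toss. Otherwise return $0$ with probability $1-(a_s/a_{s+1})^k$, and continue with the remaining probability.

Sample is a linear Bernoulli factory. Its walk on exponents with a slowly increasing scale is adapted from Huber (2016, 2017).

**Algorithm 1: Seek$(\theta,n)$.**

1. Repeat $\lceil6W\rceil$ times: draw $S\sim\mathcal D$ and call Hold$(S)$.
2. For $l=1,\dots,\lceil\log_2W\rceil$, run a fresh copy of $\mathcal A_{n_0}$. Whenever it proposes $S$, call Hold$(S)$ and then feed it the output of Sample$(S,2^{-l}/128)$.
3. Run $\mathcal A_n$. Whenever it proposes $S$, feed it the output of Sample$(S,1/128)$.

Unless it is interrupted, Seek serves at least $n$ customers.

For $0\le j\le\lceil\log_2T\rceil$, define
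$$T_j=\lceil T2^{-j}\rceil,\qquad h_j=C_0\Big(F(T_j)+\min\{T_j,b\}+\sqrt{(j+1)T_j}\Big),$$
where $C_0\ge2$ is at least twice the constant in Lemma 4.2.

A *test* with parameters $(\theta,\alpha,j)$ runs Seek$(\theta,T_j)$ for $T_j$ customers. It aborts as soon as its running sum of $\theta-r_{i_t}$ exceeds $\alpha T_j$. It *passes* if it does not abort.

**Algorithm 2: the MNL-Bandit policy.** Stop whenever $T$ customers have been served.

1. Set $\rho=0$ and $\alpha=1/4$. Let the list $\mathcal L$ consist of the empty assortment.
2. For each phase $j=\lceil\log_2T\rceil,\dots,1,0$, repeat the following *step* while $\alpha T_j\ge h_j$.
   - Set $\theta=\rho+3\alpha$. Run up to $j+1$ tests, stopping at the first pass.
   - If a test passes, increase $\rho$ by $\alpha$ and replace $\mathcal L$ by the $T_j$ assortments offered in that test.
   - Multiply $\alpha$ by $3/4$.
3. Offer each remaining customer a uniformly random entry of $\mathcal L$.

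The quantity $\rho+4\alpha$ never increases, so every target lies in $(0,1)$.

**Remark 1 (Search over targets).** Trisection of revenue levels with adaptive confidence is due to Chen, Wang and Zhou (2018), whose test of a level offers one fixed assortment. Dong et al. (2020) test levels with a UCB learner under a cardinality constraint. Here the learner and the family are both arbitrary.

## 4. Main results

**Theorem 1 (Upper bound for every family).** *Under Assumption 2.1, the following hold.*

*(a)* $M(T)\le C\big(\sqrt T+I(T)\log^3T\big)$.

*(b) If $d\ge1$ and $I(n)\le\sqrt{dn}$ for all $n$, then $M(T)\le C\sqrt{dT\log(2W)}$.*

*(c)* $\displaystyle\limsup_{T\to\infty}\frac{M(T)}{\sqrt T}\le C\Big(1+\limsup_{T\to\infty}\frac{I(T)}{\sqrt T}\Big).$

### 4.1. Proof outline

The three lemmas below address the three obstacles of Section 3.1. Define the *shortfall* of a group of customers as the sum of $(\theta-R(S_t))^+$ over that group.

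**Exact simulation.** One period of independent demand can be simulated at a constant multiple of its cost.

**Lemma 4.1.**

*(i) Each call to Hold$(S)$ or Sample$(S,\kappa)$ has expected shortfall at most $C(\theta-u(S))^+$.*

*(ii) If $u(S)\ge16$, then Hold$(S)$ stops with probability at most $1/8$.*

*(iii) If $\kappa u(S)\le1/4$, then Sample$(S,\kappa)$ stops almost surely and returns each $i\in S$ with probability exactly $\kappa u_i$.*

**Meeting an achievable target.** A call that never stops is harmless, because its assortment already meets the target.

**Lemma 4.2.** *If $\theta\le R^*$, then with probability at least $3/4$ the first $n$ customers of Seek$(\theta,n)$ have shortfall at most $C\big(F(n)+\min\{n,b\}\big)$.*

**Bounding the regret.** A mistake in the search costs only the accuracy of the step at which it is made.

**Lemma 4.3.** *Algorithm 2 has regret at most $C\sum_j(j+1)h_j$.*

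Appendix A proves the lemmas and derives Theorem 1.

## 5. Lower bounds and near-optimality of the proposed policy

**Theorem 2 (Lower bound for every family).** *Under Assumption 2.1,*
$$M_1(T)\ge\max\big\{I(T)/8,\ \sqrt T/288\big\}.$$

Together with Theorem 1, this gives the main conclusion.

**Corollary 5.1.** *For every such family, both $M_1(T)$ and $M(T)$ are within a factor $O(\log^3T)$ of $\sqrt T+I(T)$. Up to absolute constants,*
$$\limsup_{T\to\infty}\frac{M_1(T)}{\sqrt T}\ \asymp\ \limsup_{T\to\infty}\frac{M(T)}{\sqrt T}\ \asymp\ 1+\limsup_{T\to\infty}\frac{I(T)}{\sqrt T}.$$

### 5.1. Construction of an independent-demand policy from an MNL policy

We use the rejection loop from the lower bound of Agrawal et al. Their loop pulls one arm of a multi-armed bandit. Ours plays the whole assortment, which avoids any loss in the assortment size.

Let $\pi$ be an MNL policy for unit prices and horizon $T$. Run independent copies of $\pi$ one after another. When a copy offers $S$, repeat the following until a report is made.

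- With probability $1/2$, report a no-purchase.
- Otherwise spend one real period offering $S$. If product $i$ sells, report $i$.

Each iteration ends the loop with probability $(1+\lambda(S))/2$. Hence $i$ is reported with probability $\lambda_i/(1+\lambda(S))$, and the copy faces an MNL model with $v=\lambda\in[0,1]^N$. The loop uses $1/(1+\lambda(S))$ real periods in expectation.

### 5.2. Proof of Theorem 2

**The term $I(T)$.** The expected independent-demand regret incurred in one loop is
$$\frac{\lambda^*-\lambda(S)}{1+\lambda(S)}=(1+\lambda^*)\big(R^*-R(S)\big)\le2\big(R^*-R(S)\big).$$
So a complete copy costs at most twice the regret of $\pi$.

Let $Y_k$ count the loops of copy $k$ whose first iteration uses a real period. The $Y_k$ are independent Binomial$(T,1/2)$ variables. Let $Q$ be the first index with $Y_1+\dots+Y_Q\ge T$. This sum is at most $2T$, so Wald's identity gives $\mathbb EQ\le4$.

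The first $T$ real periods lie within the first $Q$ copies. Regret in each period is nonnegative, and the event $\{Q\ge k\}$ depends only on the copies before $k$. Therefore $I(T)\le8M_1(T)$.

**The term $\sqrt T$.** Let $v$ and $v'$ have the same support, and put $Z=1+v(S)$ and $Z'=1+v'(S)$. Using $\log x\le x-1$, the divergence between the two choice distributions on $S$ satisfies
$$\mathrm{KL}=\frac1Z\sum_{i\in S}v_i\log\frac{v_i}{v_i'}+\log\frac{Z'}Z\ \le\ \sum_{i:\,v'_i>0}\frac{(v_i-v_i')^2}{v_i'}. \tag{5.1}$$

Give positive attraction only to products 1 and 2. Take $v_1=\frac12\pm\delta$, where $\delta=1/(8\sqrt T)$.

- If $\{1,2\}\notin\mathcal S$, take $r_1=r_2=1$ and $v_2=1/2$.
- If $\{1,2\}\in\mathcal S$, take $r_1=1$, $r_2=1/3$ and $v_2=1$. Then $R(\{2\})=1/6$ and
$$R(\{1\})-R(\{1,2\})=\frac{2v_1-1}{3(1+v_1)(2+v_1)}.$$

In both cases the two signs have different optimal subsets of $\{1,2\}$, and any other feasible subset loses at least $\delta/9$.

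By (5.1), the two histories have divergence at most $16\delta^2T=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniformly random sign, each offer is therefore wrong with probability at least $1/4$. The regret is at least $\delta T/36=\sqrt T/288$. ∎

## 6. Extensions

### 6.1. Explicit bounds for general families

Call disjoint sets of products $E_1,\dots,E_s$ *separated* if $S_1\cup\dots\cup S_s$ is feasible whenever each $S_e\subseteq E_e$ is feasible. Let $W_e$ be the covering number of $\mathcal S$ restricted to $E_e$. Define $D$ as the largest value of $\sum_eW_e$ over separated systems in which every $W_e\ge2$, with $D=0$ if there is none. Let $m$ be the number of maximal feasible sets.

**Lemma 6.1.** $I(T)\ge\frac1{32}\min\{T,\sqrt{DT}\}$.

**Lemma 6.2.** $I(T)\le4\sqrt{WT\log m}$.

Both lemmas are proved in Appendix B. For a cardinality constraint with $K\le N/2$, the single set $E_1=[N]$ recovers the $\Omega(\sqrt{NT/K})$ bound of Agrawal et al.

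### 6.2. Exclusion constraints

Let $G$ be a graph on the products whose edges are the pairs that cannot be offered together. Then $\mathcal S$ consists of the independent sets of $G$, and $W$ is the fractional chromatic number.

If all exclusions are between the products of two rival suppliers, then $G$ is bipartite. In that case the constraints $x_i+x_j\le1$ are TU, so they belong to the class studied by Agrawal et al.

An *induced matching* is a set of vertex-disjoint edges whose endpoints span no other edge. Let $\mu$ be the size of a largest one.

**Theorem 3 (Minimax regret under exclusions).** *For every graph with at least one edge,*
$$c\min\{T,\sqrt{(W+\mu)T}\}\le M_1(T)\le M(T)\le C\sqrt{W\mu T\log N\log(2W)}.$$
*In particular, for every bipartite graph with at least one edge,*
$$c\min\{T,\sqrt{\mu T}\}\le M_1(T)\le M(T)\le C\sqrt{\mu T\log N}.$$

*Proof.* The single set $[N]$ is a separated system, and so are the edges of an induced matching. Hence $D\ge\max\{W,2\mu\}$, and the lower bound follows from Lemma 6.1 and Theorem 2.

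Lemma B.1 gives $m\le N^{2\mu}$. The upper bound follows from Lemma 6.2 and Theorem 1(b). For a bipartite graph with an edge, $W=2$. ∎

**Example.** Each of two suppliers has products numbered $1,\dots,n$, and $T\ge n$.

- If product $i$ of the first supplier excludes only product $i$ of the second, then $\mu=n$. The regret is $\tilde\Theta(\sqrt{NT})$.
- If it excludes every product $j\ge i$ of the second supplier, then $\mu=1$. The regret is $O(\sqrt{T\log N})$.

In both families every product is subject to an exclusion, and the largest assortment has size $n$.

We next use a theorem of Chalermsook, Laekhanukit and Nanongkai (2013). For every $\varepsilon>0$, unless NP = ZPP, no polynomial-time algorithm approximates the induced matching number of an $N$-vertex bipartite graph within a factor $N^{1-\varepsilon}$.

**Corollary 6.1.** *Fix $\varepsilon>0$. Unless NP = ZPP, no polynomial-time algorithm, given a downward-closed TU constraint and a horizon $T$, approximates $M_1(T)$ or $M(T)$ within a factor $N^{1/2-\varepsilon}$.*

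*Proof.* Take a bipartite graph with an edge, and let $T=N$. By Theorem 3, both $M_1(T)^2/T$ and $M(T)^2/T$ lie between $c\mu$ and $C\mu\log N$. Such an algorithm would approximate $\mu$ within $O(N^{1-2\varepsilon}\log N)$. ∎

The bounds $\Omega(\sqrt T)$ and $\tilde O(\sqrt{NT})$ on $M_1(T)$ ignore the constraint entirely, and they differ by a factor $\tilde O(\sqrt N)$. Thus no efficiently computable description of the regret improves on them by a power of $N$ for all TU constraints, unless NP = ZPP.

### 6.3. Relaxing downward closure

Let $N=2n+1$. Require at least one product from each pair $\{2e-1,2e\}$, for $e=1,\dots,n$. This constraint is TU but not downward closed.

**Theorem 4.** *For this family, $I(T)=0$ and $M_1(T)\ge\frac1{192}\min\{T,\sqrt{nT}\}$.*

*Proof.* Under independent demand it is feasible and optimal to offer everything.

For the MNL model, take $r_N=v_N=1$ and set all other prices to zero. Put $\delta=\frac18\min\{1,\sqrt{n/T}\}$. In each pair, assign the attractions $(1+\delta)/n$ and $(1-\delta)/n$ in an independent random order.

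If the paired products on offer have total attraction $V$, the revenue is at most $1/(2+V)$. The optimum is $1/(3-\delta)$. Offering the more attractive member in $k$ pairs gives $1-\delta+2\delta k/n\le V\le2$, so it loses at least $\delta k/(6n)$.

By (5.1), swapping the order in one pair changes the history by divergence at most $16\delta^2T/n\le1/4$, and hence by total variation at most $1/2$. Some member of the pair must be offered, so at each time the more attractive one is offered with probability at least $1/4$. The regret is at least $\delta T/24$. ∎

## 7. Conclusions and future work

**Summary and main insights.** On any downward-closed family, substitution adds a term $\sqrt T$ to the minimax regret and otherwise changes it by at most logarithmic factors. The rest of the difficulty comes from the constraint. Upper and lower bounds for independent demand therefore transfer to the MNL-Bandit.

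**Limitations and future research.** We do not know whether any logarithmic factor is needed in Theorem 1(a), or in the bipartite case of Theorem 3. For general graphs the explicit bounds of Theorem 3 leave a gap, although Corollary 5.1 still applies. The policy behind Lemma 6.2 keeps a weight for every maximal set, so it is not polynomial-time in general. An efficient policy attaining the bipartite rate would be of interest.

## Appendix A. Proof of Theorem 1

### A.1. Exact simulation: Proof of Lemma 4.1

A call to Toss$(S,\beta)$ returns heads with label $i$ with probability
$$\frac{\beta u_i}{1+\beta u(S)}.$$
It uses at most $1/p_0(S^\theta)$ customers in expectation. By (3.1), its expected shortfall is at most $(\theta-u(S))^+$.

**Part (ii).** In Hold, the odds of heads to tails are $u(S)/2\ge8$. By the gambler's ruin formula, tails ever outnumber heads with probability $2/u(S)\le1/8$.

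**Part (iii).** Put $z=\kappa u(S)\le1/4$. Toss $s$ gives heads with probability $a_sz/(1+a_sz)\le1/3$.

We first bound the number of tosses. Consider the walk followed by $k$ with both stopping rules ignored. After $s'$ tosses its mean is at least $s'/3$. By Hoeffding's inequality and a union bound, it falls below $s/6$ at some step in $(s,2s]$ with probability at most $se^{-s/72}$.

If it does not, the call survives steps $s+1,\dots,2s$ with probability at most
$$(a_{s+1}/a_{2s+1})^{s/6}\le e^{-c\sqrt s}.$$
Both bounds are summable in $s$. Hence the expected number of tosses is at most $C$.

Next, define a process that equals $(a_sz)^k$ just before toss $s$. Let it equal $1$ once a product has been returned, and $0$ once $0$ has been returned. It takes values in $[0,1]$. With $y=a_sz$, a toss preserves its mean because
$$\frac y{1+y}\,y^{k-1}+\frac1{1+y}\,y^{k+1}=y^k.$$
The random stopping also preserves its mean, because
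$$(a_s/a_{s+1})^k(a_{s+1}z)^k=(a_sz)^k.$$
The process is thus a bounded martingale that starts at $z$. So a product is returned with probability $z$.

Given heads, the label is $i$ with probability $u_i/u(S)$ for every $\beta$, and labels do not affect the walk. Therefore $i$ is returned with probability $\kappa u_i$.

**Part (i).** If $u(S)\ge\theta$, every customer has zero shortfall. Otherwise $u(S)<1$. Hold then has heads probability at most $1/3$ and makes at most three tosses in expectation. Sample makes at most $C$ tosses in expectation, by the proof of (iii). Summing the bound for one toss proves the claim. ∎

### A.2. Meeting an achievable target: Proof of Lemma 4.2

We first show that
$$W\le2n_0. \tag{A.1}$$
Run $\mathcal A_{n_0}$ and always report no sale. Let $\pi_i$ be the probability that it ever offers product $i$. Under the demand vector with $\lambda_i=1$ and all other entries zero, the feedback is the same until $i$ is first offered. Hence $(1-\pi_i)n_0\le F(n_0)$, which gives $\pi_i\ge1/2$. A uniformly chosen proposal from this run thus contains each product with probability at least $1/(2n_0)$. This proves (A.1).

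Stages 1 and 2 of Seek therefore make at most $Cb$ calls to Hold and Sample. By Lemma 4.1(i), their expected shortfall is at most $Cb$. We distinguish three cases.

**Case 1: $u^*\le32$.** By Lemma 4.1(iii), stage 3 is an exact run of $\mathcal A_n$ on $\lambda=u/128\in\Lambda$. Since $\theta\le u^*$, a proposal $S$ has expected shortfall at most
$$C(\theta-u(S))^+\le128C\big(\lambda^*-\lambda(S)\big).$$
So stage 3 has expected shortfall at most $CF(n)$.

**Case 2: $32<u^*\le32W$.** One of the runs in stage 2 has a scale $\kappa$ with $\kappa u^*\in(1/8,1/4]$. Its feedback is exact for $\lambda=\kappa u$, and its calls to Hold do not affect that feedback.

Imagine this run with the calls to Hold omitted. If every proposal has $u(S)<u^*/2$, the accumulated independent-demand regret exceeds $n_0/16$. Its mean is at most $n_0/256$, so this event has probability at most $1/16$.

Otherwise some proposal has $u(S)>16$, and its call to Hold stops with probability at most $1/8$. Thus stage 3 is reached with probability at most $3/16$.

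**Case 3: $u^*>32W$.** Let $H$ attain $u^*$. For $S\sim\mathcal D$, the variable $u(S\cap H)/u^*$ lies in $[0,1]$ and has mean at least $1/W$. It is therefore at least $1/(2W)$ with probability at least $1/(2W)$, and then $u(S)>16$.

Stage 1 draws no such set with probability at most $e^{-3}<1/16$. Again stage 3 is reached with probability at most $3/16$.

To conclude, let $X$ be the shortfall of all three stages in Case 1, and of the first two stages otherwise. Then $\mathbb EX\le C(b+F(n))$. By Markov's inequality, $X\le16C(b+F(n))$ with probability at least $15/16$.

In every case, with probability at least $3/4$ this bounds the entire shortfall of Seek. The shortfall of the first $n$ customers is also at most $n$, and the lemma follows. ∎

### A.3. Bounding the regret: Proof of Lemma 4.3

For the analysis, let the search continue past time $T$ until it ends.

**Number of steps.** When phase $j+1$ ends, $\alpha T_{j+1}<h_{j+1}$. We have $T_j\le2T_{j+1}$ and $h_{j+1}\le\sqrt2\,h_j$. So every step of phase $j$ satisfies
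$$h_j\le\alpha T_j\le3h_j. \tag{A.2}$$
The first phase has $T_j=1$ and contains no step. Since $3(3/4)^4<1$, each phase has at most four steps and $4(j+1)$ tests. Also, (A.2) implies $\alpha^2T_j\ge4(j+1)$.

Within a test, let $Z_s$ be the sum of $r_{i_t}-R(S_t)$ over its first $s$ customers, frozen if the test aborts. The maximal Azuma–Hoeffding inequality gives, for either sign and conditionally on the past,
$$\mathbb P\Big(\max_{s\le T_j}\pm Z_s\ge xT_j\Big)\le e^{-2x^2T_j}. \tag{A.3}$$

**Rejected targets.** Suppose $\theta\le R^*$. By Lemma 4.2, the shortfall of a test is at most $\alpha T_j/2$ with probability at least $3/4$. By (A.3), $-Z_s\le\alpha T_j/2$ throughout the test with probability at least $1-e^{-2}$. If both events occur, the test passes. So it passes with probability at least $1/2$.

Say that a step *errs* if $\theta\le R^*$ and all its tests abort. In phase $j$ this has conditional probability at most $2^{-j-1}$. Let $\mathcal E$ be the sum of the values of $\alpha$ over the steps that err.

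A step with a pass leaves $\rho+4\alpha$ unchanged. Any other step lowers it by $\alpha$, to $\theta$. By induction, at all times
$$R^*\le\rho+4\alpha+\mathcal E. \tag{A.4}$$
By (A.2),
$$T\,\mathbb E\mathcal E\le\sum_j4\cdot2^{-j-1}\cdot\frac{3h_jT}{T_j}\le6\sum_jh_j.$$

**Accepted lists.** Let $\bar R$ be the average of $R(S)$ over $\mathcal L$. In a passed test, the average realized revenue is at least $\theta-\alpha$. The updated value of $\rho$ is $\theta-2\alpha$, so after the update
$$\rho-\bar R\le(Z_{T_j}/T_j-\alpha)^+,$$
where $\alpha$ is the value used in that test. For any test, (A.3) bounds the conditional mean of the right side by
$$\int_\alpha^\infty e^{-2x^2T_j}\,dx\le\frac{e^{-2\alpha^2T_j}}{4\alpha T_j}\le\frac{e^{-8(j+1)}}{\sqrt{T_j}}.$$
Initially $\rho=\bar R=0$. Summing over all tests and using $T/\sqrt{T_j}\le2^{j/2}\sqrt T$, the final list satisfies
$$T\,\mathbb E(\rho-\bar R)^+\le C\sqrt T.$$

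**Total regret.** The regret equals $\mathbb E\sum_{t\le T}(R^*-r_{i_t})$. By (A.4), each summand is at most $\mathcal E+4\alpha+\rho-r_{i_t}$.

Over a test in phase $j$, or any initial part of one, the abort rule and $\rho\le\theta$ give
$$\sum_t(4\alpha+\rho-r_{i_t})\le5\alpha T_j+1\le16h_j.$$
After the search we have $\alpha T<h_0$. The terms $4\alpha+\rho-r_{i_t}$ of the remaining customers therefore sum to at most $4h_0+C\sqrt T$ in expectation.

Adding these bounds to $T\,\mathbb E\mathcal E$, and using $\sqrt T\le h_0$, proves the lemma. ∎

### A.4. Putting it all together

We have $T_j\le2T2^{-j}$ for every phase. Lemma 4.3 therefore gives
$$M(T)\le C\sqrt T+C\sum_j(j+1)\big(F(T_j)+\min\{T_j,b\}\big). \tag{A.5}$$

**Part (a).** Take $F=I$. If $n_0>T$, then $M(T)\le T<256I(T)$.

Otherwise, the minimality of $n_0$ gives $n_0\le1+256I(T)$. By (A.1), $b\le C(1+I(T))\log T$. The claim follows from (A.5), since $\sum_j(j+1)\le C\log^2T$ and $\log^3T\le C\sqrt T$.

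**Part (b).** Take $F(n)=\sqrt{dn}$, so that $n_0\le Cd$. Then
$$\min\{T_j,b\}\le\sqrt{T_jb}\le C\sqrt{dT_j\log(2W)}.$$
The claim follows because $\sum_j(j+1)2^{-j/2}$ converges.

**Part (c).** Take $F=I$ and divide (A.5) by $\sqrt T$. The terms involving $b$ total $O(b\log^2T/\sqrt T)$, which tends to zero.

Each remaining term of the sum is at most $C(j+1)2^{-j/2}I(T_j)/\sqrt{T_j}$. The ratios $I(n)/\sqrt n$ are bounded by Lemma 6.2, and $T_j\to\infty$ for each fixed $j$. The reverse Fatou lemma completes the proof. ∎

## Appendix B. Proofs for Section 6

### B.1. Proof of Lemma 6.1

Assume $D>0$, and take a separated system attaining $D$. The number $W_e$ is the value of the fractional covering program on $E_e$. Its dual maximizes $\ell(E_e)$ over $\ell\ge0$, subject to $\ell(S)\le1$ for all feasible $S\subseteq E_e$.

Choose an optimal $\ell$ on each $E_e$. Draw feasible sets $H_e\subseteq E_e$ independently from the normalized optimal covers. By complementary slackness,
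$$\ell(H_e)=1\ \text{ almost surely},\qquad \mathbb P(i\in H_e)=1/W_e\ \text{ whenever }i\in E_e,\ \ell_i>0.$$

Put $w_e=W_e/D$ and $\delta=\frac12\min\{1,\sqrt{D/T}\}$. Define
$$\lambda_i=\tfrac14w_e\ell_i\big(1+\delta\mathbf 1\{i\in H_e\}\big)\qquad(i\in E_e),$$
and give all other products zero demand. Every feasible $S$ satisfies
$$\lambda(S)\le\tfrac14\sum_ew_e\big(1+\delta\,\ell(S\cap H_e)\big)\le\tfrac12.$$
The feasible set $\bigcup_eH_e$ has value $(1+\delta)/4$. Let $X_e=T^{-1}\sum_t\ell(S_t\cap H_e)$, which lies in $[0,1]$. The regret is at least
$$\frac{\delta T}4\sum_ew_e(1-\mathbb EX_e). \tag{B.1}$$

Fix $e$, and consider the reference instance in which the increase on $H_e$ is removed. Under this instance the offers are independent of $H_e$, so $X_e$ has mean at most $1/W_e\le1/2$.

Bounding KL divergence by $\chi^2$ divergence, the one-period divergence from the reference instance to the true one is at most
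$$\tfrac14\delta^2w_e\ell(S\cap H_e)+2\big(\tfrac14\delta w_e\ell(S\cap H_e)\big)^2\le\tfrac12\delta^2w_e\ell(S\cap H_e).$$
By the chain rule, the divergence between histories, averaged over $H_1,\dots,H_s$, is at most $\delta^2w_eT/(2W_e)=\delta^2T/(2D)$. Pinsker's and Jensen's inequalities give
$$\mathbb EX_e\le\tfrac12+\tfrac\delta2\sqrt{T/D}\le\tfrac34.$$
By (B.1), the regret is at least $\delta T/16$. ∎

### B.2. Proof of Lemma 6.2

This is the Exp4 argument of Auer et al. (2002), with maximal feasible sets as experts. The claim is immediate if $m=1$ or $W\log m>T$. Otherwise put $\eta=\sqrt{\log m/(4WT)}$, so that $\eta W\le1/2$.

Maintain a distribution $q_t$ on the maximal sets, initially uniform. Draw $S_t$ from $(1-\eta W)q_t+\eta W\mathcal D$. Let $x_{t,i}$ be the conditional probability that $i\in S_t$. Then
$$x_{t,i}\ge\eta\qquad\text{and}\qquad x_{t,i}\ge\tfrac12q_t(\{S:i\in S\}).$$
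Set $g_t(S)=1/x_{t,i_t}$ if $i_t\in S$, and $g_t(S)=0$ otherwise. Update $q_{t+1}(S)\propto q_t(S)e^{\eta g_t(S)}$.

Product $i$ sells with conditional probability $x_{t,i}\lambda_i$. Hence $g_t(S)$ has conditional mean $\lambda(S)$, and
$$\mathbb E\sum_Sq_t(S)g_t(S)^2\le2\sum_i\lambda_i\le2W\,\mathbb E_{S\sim\mathcal D}\lambda(S)\le2W.$$

Since $\eta g_t\le1$, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives the exponential-weights bound
$$\sum_tg_t(S^*)-\sum_t\sum_Sq_t(S)g_t(S)\le\frac{\log m}\eta+\eta\sum_t\sum_Sq_t(S)g_t(S)^2$$
for an optimal maximal set $S^*$. Sampling from $\mathcal D$ costs at most $\eta WT$ in addition. The regret is therefore at most $\log m/\eta+3\eta WT\le4\sqrt{WT\log m}$. ∎

### B.3. Counting maximal assortments

The following bound is due in essence to Balas and Yu (1989) and Alekseev (1991). We include the short proof.

**Lemma B.1.** *A graph with $N$ vertices, edge set $E$ and induced matching number $\mu$ has at most $(1+|E|)^\mu\le N^{2\mu}$ maximal independent sets.*

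*Proof.* We use induction on $\mu$. If $\mu=0$, there is one maximal independent set.

Otherwise fix a vertex $x$. The map $J\mapsto J\setminus\{x\}$ is injective on the maximal independent sets of $G$. Suppose $J\setminus\{x\}$ is not maximal in $G-x$. Then $x\in J$, and some neighbor $y$ of $x$ has no neighbor in $J\setminus\{x\}$.

In that case $J\setminus\{x\}$ is a maximal independent set of the graph obtained by deleting $x$, $y$ and all their neighbors. That graph has induced matching number at most $\mu-1$. Writing $m(G)$ for the number of maximal independent sets, we obtain
$$m(G)\le m(G-x)+\deg(x)\,(1+|E|)^{\mu-1}.$$
Deleting the vertices one at a time gives $m(G)\le1+|E|(1+|E|)^{\mu-1}\le(1+|E|)^\mu$. ∎
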